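# Deterministic Rescue Costs Only a Constant Factor in Sample Size under Reversible Diffusion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A protocol that starts rescue medication at a threshold never follows a patient without rescue from a triggering visit. We show that this failure of positivity can cost only a constant factor in sample size. We assume that the no-rescue state is measured without error and moves between consecutive visits as a smooth, nondegenerate, time-homogeneous, reversible diffusion reflected in a bounded domain. The coefficients are unknown functions, and the dimension is arbitrary. For every smoothly compact class of such models, and every rule that leaves an open set of trajectories unrescued, we prove three results. (i) The whole transition density is a Lipschitz function, in $L^2$, of its restriction to any open set of starting states. (ii) Records stopped at first crossing retain a fixed fraction of the no-rescue Fisher information in every direction. (iii) A randomization converts $n$ stopped records into $\lfloor cn\rfloor$ independent no-rescue trajectories, up to total variation error $O(n^{-1/2+\varepsilon})$. Every bounded no-rescue mean therefore has a finite-sample confidence interval of length $O(n^{-1/2})$. The constants are not explicit. Result (i) fails if jumps, time variation between visits, or multivariate nonreversible dynamics are allowed.

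## 1 Introduction

Many trials must give rescue medication once a patient's condition reaches a prescribed level. The outcome that would have occurred without rescue is still a common target, known as a hypothetical estimand (ICH, 2019; Olarte Parra et al., 2023). The trial that would measure it directly cannot ethically be run. We ask how much of that trial can be recovered from the one that is run.

One response is to choose a different intervention that the data support (Kennedy, 2019; Michiels et al., 2021). Another is to keep the target and bound it. Tamano (2026) shows that every specification of the effects of withholding rescue at first crossing, within the outcome range, is compatible with the observed law. For an outcome in $[0,1]$, the sharp interval is then as wide as the probability of rescue. Sensitivity restrictions narrow it, as do smoothness restrictions in related off-policy problems (Khan et al., 2024). In general, the remaining width does not vanish with the sample size.

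These analyses do not use what happens between visits. A protocol reacts only to a crossing that it detects. A patient who leaves one visit in a safe state may spend part of the next interval beyond the threshold without rescue. Such excursions are not recorded, but they affect the next measurement. This source of information differs from the measurement noise used by Eckles et al. (2020) in threshold designs.

Extracting it is an inverse problem for a diffusion observed at one time lag. Gobet et al. (2004) treat scalar diffusions. Nickl (2024) and Alberti et al. (2024) prove stability estimates for an isotropic diffusivity in higher dimensions. These results use transitions from all starting states, which deterministic rescue removes. Albeverio and Marinelli (2004) and Cristofol and Roques (2017) allow spatially restricted observations, but need arbitrarily short lags. Here the lag is fixed, the starting states are restricted, and no coefficient is known anywhere. Uniqueness alone would not settle the statistical question, since inverse problems with restricted observations often have only logarithmic stability.

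For smooth reversible diffusions, we make three contributions. First, we prove Lipschitz stability of the whole transition density from an arbitrary open set of starting states, with no loss of derivatives. Second, we deduce that rescue reduces Fisher information by at most a constant factor, simultaneously in all directions of the infinite-dimensional model. Third, we show that the rescue trial can simulate a no-rescue trial of proportional size. Any analysis designed for the no-rescue trial can then be applied to the simulated data.

The main step shows that a second-order differential operator which commutes with the transition operator on one open set commutes with it everywhere. Its proof combines wave propagation with the spectral inequality of Lebeau and Robbiano (1995) and Jerison and Lebeau (1999). Our use of iterated commutators is related to Duistermaat and Grünbaum (1986), and recovery of coefficients from solutions with spanning derivatives follows an idea of Bal and Uhlmann (2013). The statistical argument uses likelihood coupling (Nussbaum, 1996; Le Cam and Yang, 2000) and comparison of Gaussian experiments (Hansen and Torgersen, 1974).

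Section 2 gives the model. Section 3 states the stability results, Section 4 develops inference, and Section 5 discusses limitations. Proofs are collected in Appendix A.

## 2 Problem setup

This section describes the stopped record and the model for the no-rescue trajectory.

### 2.1 Observed data and temporal consistency

We use the first-crossing framework of Tamano (2026) for one treatment arm, without baseline covariates. Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Let $\Omega_1\subseteq\Omega$ be a smooth subdomain of eligible initial states. Both are known.

Write $L=(L_1,\ldots,L_{K+1})$ for the states without rescue at visits $1,\ldots,K$ and at the final assessment. For known measurable rules $z_k$ with values in $\{0,1\}$, rescue starts at

$$T=\min\{k\le K:z_k(L_1,\ldots,L_k)=0\},$$

with $T=K+1$ if it is never triggered. The target is $\theta=\mathbb E f(L)$ for a known measurable $f$ with values in $[0,1]$.

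**Assumption 2.1 (Temporal consistency).** *The $n$ patients are independent and identically distributed. Their recorded states equal their no-rescue states through time $T$, inclusive.*

Thus we observe the stopped record $Z=(T,L_1,\ldots,L_T)$. Data collected after rescue are unrestricted and are not used.

**Assumption 2.2 (Open non-rescue set).** *There are open balls $S_1\subset\Omega_1$ and $S_2,\ldots,S_K\subset\Omega$ such that $T=K+1$ whenever $L_k\in S_k$ for all $k\le K$.*

The balls may be arbitrarily small, and rescue may be mandatory everywhere else.

### 2.2 Between-visit dynamics

A *coefficient pair* $\zeta=(\mu,\gamma)$ consists of a positive probability density $\mu$ and a symmetric positive definite matrix field $\gamma$, both smooth on $\overline\Omega$. It defines the generator

$$Gu=\mu^{-1}\operatorname{div}(\gamma\nabla u),\qquad \mathbf n^\top\gamma\nabla u=0\ \text{ on }\partial\Omega,$$

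where $\mathbf n$ is the unit normal. This is the general smooth nondegenerate reversible diffusion with conormal reflection. For $d=1$ it includes every smooth drift and every smooth positive volatility. Let $p_\zeta(x,y)$ be its Lebesgue transition density at time one. Visit spacings are absorbed into $\gamma$.

**Assumption 2.3 (Diffusion model).** *The law $\mathbb Q_\vartheta$ of $L$ has density*

$$\nu(l_1)\prod_{k=1}^Kp_{\zeta_k}(l_k,l_{k+1})\quad\text{on }\Omega_1\times\Omega^K,$$

*where $\nu$ is a smooth positive density on $\overline\Omega_1$. The parameter $\vartheta=(\nu,\zeta_1,\ldots,\zeta_K)$ lies in a known set $\Theta$ of such parameters that is compact in the $C^\infty$ topology.*

For example, $\Theta$ may impose positive lower bounds and $\|\vartheta\|_{C^s}\le M_s$ for every $s$, with $M_s$ growing arbitrarily fast. No analyticity is required. Two members may agree on the safe region and differ beyond it. Write $\mathbb P_\vartheta$ for the law of $Z$.

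A *direction* is a smooth pair $e=(\dot\mu,\dot\gamma)$ with $\int\dot\mu=0$ and $\dot\gamma$ symmetric. Let $\dot p_\zeta(e)$ be the derivative of $p_{\zeta+\tau e}$ at $\tau=0$. For kernels, $\|\cdot\|$ and $\|\cdot\|_S$ denote the norms of $L^2(\Omega\times\Omega)$ and $L^2(S\times\Omega)$.

## 3 Structural stability

This section shows that observed transitions control missing transitions, and examines which assumptions are responsible.

### 3.1 Transitions from an open set

**Theorem 3.1 (Lipschitz stability).** *Let $S\subseteq\Omega$ be nonempty and open, and let $\mathcal Z$ be a $C^\infty$-compact set of coefficient pairs. There are constants such that the following hold for all $\zeta,\tilde\zeta\in\mathcal Z$.*

*(i) For every direction $e$, $\ \|\dot p_\zeta(e)\|\le C\|\dot p_\zeta(e)\|_S$.*

*(ii) $\|p_{\tilde\zeta}-p_\zeta\|\le C\|p_{\tilde\zeta}-p_\zeta\|_S$.*

*(iii) For every $\kappa\in(0,1)$, $\ \|\tilde\zeta-\zeta\|_\infty\le C_\kappa\|p_{\tilde\zeta}-p_\zeta\|_S^\kappa$.*

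The proof is in Appendix A.1. Part (i) places no bound on the derivatives of $e$. It applies to a perturbation that oscillates rapidly, lies entirely in the rescue region, or concentrates at the boundary of $\Omega$. Part (ii) makes this comparison global, and part (iii) recovers the coefficients.

### 3.2 Information retained under rescue

Choose directions $e_1,\ldots,e_K$ and a smooth $\dot\nu$ with integral zero. The no-rescue score and the stopped score are

$$\psi=\psi_0+\sum_{k=1}^K\psi_k,\qquad \psi^{\rm obs}=\psi_0+\sum_{k=1}^K\mathbf 1(T>k)\psi_k,$$

where $\psi_0=(\dot\nu/\nu)(L_1)$ and $\psi_k=\{\dot p_{\zeta_k}(e_k)/p_{\zeta_k}\}(L_k,L_{k+1})$. Let $d_{\rm Hel}$ denote Hellinger distance.

**Corollary 3.1 (Information comparison).** *Under Assumptions 2.1–2.3, there are $c_0\in(0,1]$ and $C<\infty$ such that, for all $\vartheta,\tilde\vartheta\in\Theta$ and all scores at $\vartheta$,*

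$$c_0\,\mathbb E_\vartheta\psi^2\le\mathbb E_\vartheta(\psi^{\rm obs})^2\le\mathbb E_\vartheta\psi^2, \tag{3.1}$$

$$d_{\rm Hel}(\mathbb P_\vartheta,\mathbb P_{\tilde\vartheta})\le d_{\rm Hel}(\mathbb Q_\vartheta,\mathbb Q_{\tilde\vartheta})\le C\,d_{\rm Hel}(\mathbb P_\vartheta,\mathbb P_{\tilde\vartheta}). \tag{3.2}$$

The proof is in Appendix A.2. A bound like (3.1) is usually obtained by assuming that every trajectory is fully observed with probability at least $c_0$. Here that probability is zero for every trajectory that triggers rescue.

### 3.3 Role of the assumptions

**Proposition 3.1 (Failure outside the model).** *Let $S\subset\Omega$ be nonempty and open, with $\Omega\setminus\overline S$ nonempty.*

*(i) There are two reversible time-homogeneous jump processes whose time-one kernels differ but agree for all starting states in $S$.*

*(ii) There are two smooth nondegenerate reflected diffusions with the same property if coefficients may depend on time.*

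*(iii) Let $d\ge2$, and let $p$ be the time-one density for the Neumann Laplacian. If reversibility is not required, there are time-homogeneous reflected diffusions whose coefficients converge smoothly to those of the Laplacian and whose densities $p^N\ne p$ satisfy $\|p^N-p\|_S/\|p^N-p\|\to0$.*

The proof is in Appendix A.3. In particular, a continuous-time Markov assumption is not enough for Theorem 3.1.

## 4 Statistical inference

This section turns the information comparison into a comparison of the two trials.

### 4.1 Simulation of the no-rescue trial

A *randomization* is a Markov kernel that may depend on $\Theta$ and the protocol, but not on the unknown parameter.

**Theorem 4.1 (Simulation).** *Under Assumptions 2.1–2.3, let $0<c<c_0$, $\varepsilon>0$ and $m=\lfloor cn\rfloor$. There are randomizations $\mathcal M_n$, from $n$ stopped records to $m$ complete trajectories, and a constant $C$ such that*

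$$\delta_n:=\sup_{\vartheta\in\Theta}d_{\rm TV}\bigl(\mathcal M_n\mathbb P_\vartheta^{\otimes n},\ \mathbb Q_\vartheta^{\otimes m}\bigr)\le Cn^{-1/2+\varepsilon}.$$

The proof is in Appendix A.4. The bound concerns the joint law of the entire simulated sample, including its sampling variation. Every test or confidence procedure for a no-rescue trial of size $m$ therefore keeps its size, power and coverage to within $\delta_n$. Conversely, $n$ no-rescue trajectories produce $n$ stopped records exactly.

The randomization first computes a pilot estimate from part of the sample. At that estimate, it couples a stopped sample with a no-rescue sample so that the score sum of the first is approximately that of the second plus independent noise. It then draws the no-rescue sample conditionally on the remaining observed records.

### 4.2 Confidence intervals

Let $\hat\theta$ be the average of $f$ over the simulated trajectories. For $\alpha\in(0,1)$, set

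$$\mathcal I_n=\Bigl[\hat\theta-\sqrt{\tfrac{\log(4/\alpha)}{2m}},\ \hat\theta+\sqrt{\tfrac{\log(4/\alpha)}{2m}}\Bigr]$$

if $m\ge1$ and $\delta_n\le\alpha/2$. Otherwise set $\mathcal I_n=[0,1]$. The number $\delta_n$ does not depend on the unknown parameter.

**Corollary 4.1 (Root-$n$ inference).** *Under Assumptions 2.1–2.3, take $\varepsilon<1/2$ in Theorem 4.1. For every $n$ and $\vartheta\in\Theta$, the interval $\mathcal I_n$ covers $\theta$ with probability at least $1-\alpha$. Its length is at most $Cn^{-1/2}$, with $C$ independent of $f$ and $\vartheta$.*

Indeed, Hoeffding's inequality bounds noncoverage by $\alpha/2$ under $\mathbb Q_\vartheta^{\otimes m}$, and simulation adds at most $\delta_n$. The fallback is used for only finitely many $n$. Discontinuous and path-dependent outcomes are included. Applying the result in each arm with error $\alpha/2$ gives an interval for a treatment contrast.

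## 5 Discussion

In the reversible diffusion model, deterministic rescue has the same order of statistical cost as losing a fixed fraction of the patients. The information comes from unrecorded excursions between visits. It does not require the coefficients beyond the threshold to be determined by their values on the safe region.

The assumptions are substantive. The recorded state must be Markov and free of measurement error, and its coefficients must stay fixed between consecutive visits. When these conditions are doubtful, the bounds of Tamano (2026) remain the appropriate analysis.

Two practical questions remain open. First, $c_0$ comes from a compactness argument. We expect it to be very small when visits are frequent or relevant states lie far beyond the threshold. Second, Theorem 4.1 proves that a randomization exists, but gives no efficient algorithm. We make no claim about performance at particular trial sizes.

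## Appendix A. Omitted proofs

### A.1 Proof of Theorem 3.1

Shrinking $S$ strengthens the theorem, so let $S$ be a ball with closure in $\Omega$. For a fixed pair $\zeta$, functions carry the inner product and norm of $L^2(\mu)$. The generator $G$ is self-adjoint on the space $\mathcal N$ of $H^2$ functions satisfying the boundary condition. Write $P_t=e^{tG}$ and $P=P_1$. Let $G\phi_j=-\lambda_j\phi_j$ be an orthonormal eigenbasis, with $\phi_0=1$ and $0=\lambda_0<\lambda_1\le\cdots$. Let $\Pi_\Lambda$ project onto the eigenfunctions with $\lambda_j\le\Lambda$. On the dual space $\mathcal N'$ use the norm

$$\|w\|_{-2}^2=\sum_k(1+\lambda_k)^{-2}\langle w,\phi_k\rangle^2.$$

We use the following standard elliptic facts. The space $\mathcal D=\bigcap_k\operatorname{Dom}(G^k)$ is closed in $C^\infty(\overline\Omega)$, and its topology is that of the graph norms. We have $\lambda_j\asymp j^{2/d}$, and each $\|\phi_j\|_{C^k}$ is polynomially bounded in $\lambda_j$. The density $p_\zeta$ is smooth and positive on $\overline\Omega^2$. Each derivative bound depends only on the ellipticity constants and finitely many derivatives of $\zeta$.

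We also use the spectral inequality, in the Neumann form of Burq and Moyano (2023, Theorem 1). For every nonempty open $S'\subset\Omega$, there is $C$ such that

$$\|\Pi_\Lambda u\|\le Ce^{C\sqrt\Lambda}\|\Pi_\Lambda u\|_{L^2(S')}\qquad(\Lambda>0,\ u\in L^2). \tag{A.1}$$

For a direction $e$, put $\rho=\dot\mu/\mu$ and $\Gamma(u,v)=\int\nabla u^\top\dot\gamma\nabla v\,dx$. Define $E:\mathcal D\to\mathcal N'$ by

$$\langle Eu,v\rangle=-\langle\rho u,Gv\rangle-\Gamma(u,v).$$

**Lemma A.1 (Expansion).** *Uniformly over $\mathcal Z$, for some $r_0$ depending only on $d$,*

$$\|p_{\zeta+e}-p_\zeta-\dot p(e)\|\le C\|e\|_\infty^2,\qquad\|\dot p(e)\|_\infty\le C\|e\|_{C^{r_0}}, \tag{A.2}$$

*where the first bound is for small $\|e\|_\infty$. The operator $\dot P$ with kernel $\dot p(e)$ satisfies*

$$\langle\phi_j,\dot P\phi_k\rangle=\omega_{jk}\langle E\phi_j,\phi_k\rangle,\qquad\omega_{jk}=\int_0^1e^{-s\lambda_j-(1-s)\lambda_k}\,ds. \tag{A.3}$$

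*Proof.* Let $\mathcal K_\gamma:H^1\to(H^1)'$ represent the form $\int\nabla u^\top\gamma\nabla v$. Then

$$P_t=\frac1{2\pi i}\int e^{tz}(z\mu+\mathcal K_\gamma)^{-1}\mu\,dz,$$

along the rays $1+\mathbb R_+e^{\pm2\pi i/3}$. There the quadratic form of $z\mu+\mathcal K_\gamma$ has modulus at least $c(|z|\|u\|^2+\|\nabla u\|^2)$. This persists for complex coefficients in a small $L^\infty$ ball. By Lax–Milgram, the integral is a bounded holomorphic function on that ball with values in the operators $L^2\to H^1$.

The embedding $H^1\subset L^2$ lies in the Schatten class of order $2d$. Hence $(P_{1/d})^d$ is bounded and holomorphic in Hilbert–Schmidt norm. Cauchy's estimate gives the first bound. The derivative of the resolvent has entries $\langle E\phi_j,\phi_k\rangle/\{(z+\lambda_j)(z+\lambda_k)\}$, and integration gives (A.3).

For the second bound, let $\|e\|_{C^{r_0}}\le1$. Successive terms of $2^l(p_{\zeta+2^{-l}e}-p_\zeta)$, for large $l$, differ by $O(2^{-l})$ in $L^2$. They differ by $O(2^l)$ in $C^{4d}$ if $r_0$ is large enough. The inequality $\|g\|_\infty\le C\|g\|^{3/4}\|g\|_{C^{4d}}^{1/4}$ makes the differences summable in supremum norm. ∎

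By interpolation, $p_\zeta$ depends continuously on $\zeta$ in $C^\infty$. It is therefore bounded away from zero uniformly over $\mathcal Z$.

**Lemma A.2 (Density).** *The space $PC_c^\infty(S)$ is dense in $\mathcal D$.*

*Proof.* It suffices to show that $(1-G)^kPC_c^\infty(S)$ is dense in $L^2$ for every $k$. If $v$ is orthogonal to this space, then $w=(1-G)^kPv$ vanishes on $S$. By (A.1),

$$\|\Pi_\Lambda w\|\le Ce^{C\sqrt\Lambda}\|w-\Pi_\Lambda w\|\le C_ke^{C\sqrt\Lambda-\Lambda/2}\|v\|\to0.$$

Thus $w=0$ and $v=0$. ∎

Near the boundary, we use normal coordinates $(y,t)$ for the metric $(\gamma/\mu)^{-1}$, where $t\ge0$ is distance to $\partial\Omega$. The principal part of $G$ is $\partial_t^2+\sum a^{ij}(y,t)\partial_{y_i}\partial_{y_j}$, and the boundary condition is $\partial_tu=0$. A multi-index is called even or odd according to its order in $t$. We write $\eta$ for tangential displacement from a boundary point. The *2-jet* of a function is its vector of derivatives of orders at most two.

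**Lemma A.3 (Boundary derivatives).** *For $u\in\mathcal D$, each odd derivative at $t=0$ is a fixed linear combination of even derivatives of smaller total order. Finitely many even derivatives at a boundary point can be prescribed arbitrarily. In particular, every monomial of degree $k$ that is even in $t$ agrees with an element of $\mathcal D$ up to $O(|(\eta,t)|^{k+1})$.*

*Proof.* A smooth function belongs to $\mathcal D$ exactly when $\partial_tG^ku=0$ at $t=0$ for all $k$. All terms of highest total order in $\partial_y^\alpha\partial_tG^k$ are odd. Only $\partial_y^\alpha\partial_t^{2k+1}$ has order $2k+1$ in $t$. Induction on total order, and then on order in $t$, proves the first assertion.

Conversely, choose the functions $\partial_t^{2l}u(\cdot,0)$ freely, with common compact support in the chart. The boundary conditions determine the odd normal derivatives recursively. Borel's lemma realizes all of them by one smooth function. ∎

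**Lemma A.4 (Finite generation).** *Each pair in $\mathcal Z$ has a neighborhood in $\mathcal Z$ and finitely many $\varphi_i\in C_c^\infty(S)$ with the following property. For every pair in the neighborhood and every $u\in\mathcal D$, there are smooth $c_i\in\mathcal N$ such that, with $u_i=P\varphi_i$,*

$$\partial^\beta u=\sum_ic_i\,\partial^\beta u_i\ \text{ on }\overline\Omega\quad(|\beta|\le2),\qquad\|c_i\|_{C^k}\le C_k\|u\|_{C^{k+6}}. \tag{A.4}$$

*Proof.* At an interior point, Lemma A.2 supplies functions $P\varphi_i$ whose 2-jets form a basis. Matrix inversion gives (A.4) nearby.

At a boundary point, Lemmas A.2 and A.3 supply functions $P\varphi_i$ whose vectors of even derivatives of order at most five form a basis. For nearby $y$, their span has a basis $U_{\alpha,y}$, smooth in $y$, such that

$$(\partial^\beta U_{\alpha,y})(y,0)=\delta_{\alpha\beta}\qquad(\alpha,\beta\text{ even of order at most }5).$$

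Here derivatives are taken with the subscript $y$ fixed. By Lemma A.3, $U_{\alpha,y}(y+\eta,t)$ equals $(\eta,t)^\alpha/\alpha!$ up to terms of higher order.

Let $\mathcal J=\{(\alpha',2l):|\alpha'|+l\le2\}$. The square matrix

$$M_{\beta\alpha}(y,t)=t^{|\beta|-|\alpha|}(\partial^\beta U_{\alpha,y})(y,t),\qquad|\beta|\le2,\ \alpha\in\mathcal J, \tag{A.5}$$

is smooth up to $t=0$. There its columns are the 2-jets of the monomials $(\eta,t)^\alpha/\alpha!$ at the point $(0,1)$. They form a basis because $(\eta,t^2)$ are coordinates near that point. Hence $M$ is invertible for small $t$.

Given $u\in\mathcal D$, put $v_y=u-\sum_\alpha(\partial^\alpha u)(y,0)U_{\alpha,y}$, summing over even $\alpha$ of order at most five. All derivatives of $v_y$ through order five vanish at $(y,0)$. Taylor's formula gives $t^{|\beta|}(\partial^\beta v_y)(y,t)=t^6R_\beta(y,t)$, where $\|R_\beta\|_{C^k}\le C_k\|u\|_{C^{k+6}}$. Consequently, at $(y,t)$,

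$$\partial^\beta v_y=\sum_{\alpha\in\mathcal J}t^{6-|\alpha|}(M^{-1}R)_\alpha\,\partial^\beta U_{\alpha,y}\qquad(|\beta|\le2).$$

Since $|\alpha|\le4$ on $\mathcal J$, each resulting $c_i$ is a function of $y$ plus $t^2$ times a smooth function. It satisfies the boundary condition.

Combine the local representations by a finite partition of unity that is independent of $t$ near $t=0$. The coordinates and the functions $P\varphi_i$ depend continuously on the coefficient pair, and invertibility is an open condition. The same $\varphi_i$ therefore work, with uniform bounds, in a neighborhood. ∎

The next lemma is the main step.

**Lemma A.5 (Local commutation is global).** *Let $D$ be a real differential operator of order at most two, with coefficients smooth on $\overline\Omega$. If $DP\varphi=PD\varphi$ for every $\varphi\in C_c^\infty(S)$, then $D$ preserves every eigenspace of $G$.*

*Proof.* Let $\mathcal A$ be the set of operators of any order with these properties, and let $\mathcal A_2$ contain those of order at most two. The set $\mathcal A$ is an algebra containing $G$. By Lemma A.2, its members preserve $\mathcal D$.

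*Step 1: a commuting wave equation.* Let $b$ be the symmetric principal coefficient matrix of $D\in\mathcal A_2$. At a boundary point, choose $u\in\mathcal D$ equal to $\eta_it^2$ up to fourth-order terms. The condition $\partial_tDu=0$ at that point gives $b^{ti}=0$. Thus, for small $\tau>0$, the matrix $\gamma+\tau\mu b$ is positive definite and defines the same boundary condition as $\gamma$.

It follows that $H=G+\tau D$, on $\mathcal N$, is a self-adjoint elliptic operator plus an operator of order at most one. The equation $v''=Hv$ is well posed in $H^1\times L^2$ and has finite propagation speed. Let $W_su$ be its solution with initial data $(u,0)$. The operator $W_s$ extends boundedly to $L^2$, because $W_su$ is also the velocity of the solution with data $(0,u)$.

Let $S'$ be a smaller ball concentric with $S$. For $|s|$ small and every $\varphi\in C_c^\infty(S')$, we have $W_s\varphi\in C_c^\infty(S)$. Since $H\in\mathcal A$, the function $PW_s\varphi$ solves the wave equation with data $(P\varphi,0)$. Hence $PW_s\varphi=W_sP\varphi$. Taking adjoints gives $PW_s^*v=W_s^*Pv$ on $S'$ for every $v\in L^2$.

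Suppose $\|v\|=1$ and $\Pi_\Lambda v=0$, and put $w=PW_s^*v$. Both $\|w\|_{L^2(S')}$ and $\|w-\Pi_\Lambda w\|$ are at most $Ce^{-\Lambda}$. By (A.1), $\|\Pi_\Lambda w\|\le Ce^{C\sqrt\Lambda-\Lambda}$. Also $\|\Pi_\lambda W_s^*v\|\le e^\lambda\|\Pi_\lambda w\|$. Taking adjoints again,

$$\|(I-\Pi_\Lambda)W_s\Pi_\lambda\|\le Ce^{C\sqrt\Lambda-(\Lambda-\lambda)}\qquad(\lambda<\Lambda). \tag{A.6}$$

*Step 2: commutators remain of second order.* Let $a(x,\xi)=\xi^\top\gamma(x)\xi/\mu(x)$. Fix $x_0\in\Omega$ and $\xi_0\ne0$. Let $(x_s,\xi_s)$ be the Hamiltonian trajectory of $(a+\tau\xi^\top b\xi)^{1/2}$ through $(x_0,\xi_0)$. Fix a small $s\ne0$.

Take a smooth $\chi$ of norm one, supported within distance $\delta$ of $x_0$, and set $u_h=\chi e^{i\xi_0\cdot x/h}$. The interior geometric-optics construction (Lax, 1957) gives, in $L^2$ as $h\to0$,

$$W_su_h=v_h^++v_h^-+o(1),\qquad v_h^\pm=\chi_\pm e^{i\Phi_\pm/h}.$$

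The phases are smooth and real, with $\nabla\Phi_\pm(x_{\pm s})=\xi_{\pm s}$. The amplitudes $\chi_\pm$ are supported within $C\delta$ of $x_{\pm s}$, and their norms are bounded above and below independently of $\delta$. For small $\delta$ their supports are disjoint, so $\langle W_su_h,v_h^+\rangle\to\|\chi_+\|^2\ge c$.

Direct differentiation gives

$$\|\{h^2G+a(x_0,\xi_0)\}u_h\|+\|\{h^2G+a(x_s,\xi_s)\}v_h^+\|\le C\delta+o(1).$$

Suppose $a(x_0,\xi_0)<a_1<a_2<a(x_s,\xi_s)$, and set $\lambda=a_1/h^2$ and $\Lambda=a_2/h^2$. The spectral theorem bounds $\|(I-\Pi_\lambda)u_h\|$ and $\|\Pi_\Lambda v_h^+\|$ by $C\delta+o(1)$. Then (A.6) gives $|\langle W_su_h,v_h^+\rangle|\le C\delta+o(1)$, a contradiction for small $\delta$.

Therefore $s\mapsto a(x_s,\xi_s)$ has a local maximum at zero. Its derivative vanishes there, so the Poisson bracket of $a$ and $\xi^\top b\xi$ is zero everywhere. Up to a constant factor, this bracket is the third-order symbol of $GD-DG$. Hence the map $\operatorname{ad}:D\mapsto GD-DG$ preserves $\mathcal A_2$.

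*Step 3: finite dimension.* If $D\in\mathcal A_2$ has zero coefficients on $S$, then $DP\varphi=0$ for all $\varphi\in C_c^\infty(S)$, and $D=0$ by density. The supremum of the coefficients on $\overline S$ is therefore a norm on $\mathcal A_2$.

Choose functions $P\varphi_\beta$ close in $C^2(\overline S)$ to the monomials $x^\beta$, $|\beta|\le2$. Their 2-jets form a basis throughout $\overline S$. The coefficients of $D$ there are fixed smooth combinations of the functions $DP\varphi_\beta=PD\varphi_\beta$. Since $P$ is smoothing, their $C^1(\overline S)$ norm is bounded by a multiple of their supremum. The unit ball is precompact by Arzelà–Ascoli, so $\mathcal A_2$ has finite dimension.

*Step 4: conclusion.* We may now define $D'=\exp(\operatorname{ad})D\in\mathcal A_2$. Its matrix entries are

$$\langle\phi_j,D'\phi_k\rangle=e^{\lambda_k-\lambda_j}\langle\phi_j,D\phi_k\rangle.$$

Thus $D'P=PD$ on $\mathcal D$, and $D'P\varphi=DP\varphi$ for $\varphi\in C_c^\infty(S)$. Density gives $D'=D$. The entries of $D$ therefore vanish whenever $\lambda_j\ne\lambda_k$. ∎

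*Proof of Theorem 3.1.* We first work in a neighborhood supplied by Lemma A.4. Define the seminorm $[e]=\sum_i\|Eu_i\|_{-2}$.

*Part (i): bounds in terms of the seminorm.* By Green's formula, $\langle Eu,v\rangle$ is the sum of an interior and a boundary integral. Each integrand is $v$ times a linear function of the 2-jet of $u$. Since $c_iv\in\mathcal N$, equation (A.4) gives

$$\langle Eu,v\rangle=\sum_i\langle Eu_i,c_iv\rangle,\qquad\|Eu\|_{-2}\le C[e]\,\|u\|_{C^8}. \tag{A.7}$$

Take $u=1$. Since $\langle\rho,1\rangle=0$ and $\lambda_1>0$, we obtain $\|\rho\|\le C[e]$.

The arrays $\rho_{jk}=\langle\rho\phi_j,\phi_k\rangle$ and $\Gamma_{jk}=\Gamma(\phi_j,\phi_k)$ are symmetric, and $\langle E\phi_j,\phi_k\rangle=\lambda_k\rho_{jk}-\Gamma_{jk}$. For a fixed exponent $q$, the preceding bounds give

$$\sum_k\{\rho_{jk}^2+(1+\lambda_k)^{-2}\Gamma_{jk}^2\}\le C[e]^2(1+\lambda_j)^q.$$

For $j\le k$, we have $\omega_{jk}=\omega_{kj}\le Ce^{-\lambda_j/2}/(1+\lambda_k)$. By (A.3) and symmetry,

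$$\|\dot p(e)\|^2\le C\sum_{j\le k}e^{-\lambda_j}\{\rho_{jk}^2+(1+\lambda_k)^{-2}\Gamma_{jk}^2\}\le C[e]^2. \tag{A.8}$$

Next let $v,\chi\in C_c^\infty(\Omega)$, with $\chi=1$ near the support of $v$. For a unit vector $\xi$ and $\ell(x)=\xi\cdot x$,

$$\Bigl|\int v\,\xi^\top\dot\gamma\xi\Bigr|=\bigl|\Gamma(\chi\ell,\ell v)-\tfrac12\Gamma(\chi\ell^2,v)\bigr|\le C[e]\,\|\chi\|_{C^8}\|v\|_{H^2}. \tag{A.9}$$

For small $h$, every $x\in\overline\Omega$ lies within $Ch$ of a ball of radius $2h$ contained in $\Omega$. On the concentric ball of radius $h$, choose a kernel $v$ that reproduces the value at $x$ of all polynomials of degree less than $s$, with $\|v\|_{C^k}\le C_{s,k}h^{-d-k}$. Taylor's formula, (A.9) and $\|\rho\|\le C[e]$ yield

$$\|e\|_\infty\le C_s\{h^{-d-10}[e]+h^s\|e\|_{C^s}\}. \tag{A.10}$$

*Part (i): a limiting operator.* We claim that, on a smaller neighborhood,

$$[e]\le C\|\dot p(e)\|_S. \tag{A.11}$$

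The identity $(\lambda_k-\lambda_j)\omega_{jk}=e^{-\lambda_j}-e^{-\lambda_k}$ and (A.3) give, for $\varphi\in C_c^\infty(S)$,

$$\langle EP\varphi-PE\varphi,\phi_k\rangle=\lambda_k\langle\varphi,\dot P\phi_k\rangle+\langle G\varphi,\dot P\phi_k\rangle.$$

Both $\varphi$ and $G\varphi$ are supported in $S$, so

$$\|EP\varphi-PE\varphi\|_{-2}\le C_\varphi\|\dot p(e)\|_S. \tag{A.12}$$

If the claim fails, there are $\zeta^n\to\zeta$ and directions $e^n$ such that $[e^n]=1$ and $\|\dot p_{\zeta^n}(e^n)\|_S\to0$. Superscripts refer to these pairs. Along a subsequence, their eigenbases converge term by term in $C^\infty$ to an eigenbasis of $G$. This follows from elliptic bounds and the continuity of eigenvalues given by the min–max principle. We may also assume that all entries $\langle E^n\phi_j^n,\phi_k^n\rangle$ converge.

Finite combinations of eigenfunctions are dense in $\mathcal D$ and $\mathcal N$. Thus every $u\in\mathcal D$ is a smooth limit of functions $u^n\in\mathcal D^n$, and every $v\in\mathcal N$ is an $H^2$ limit of functions $v^n\in\mathcal N^n$. By (A.7), there is a continuous $E:\mathcal D\to\mathcal N'$ with $\langle E^nu^n,v^n\rangle\to\langle Eu,v\rangle$ for all such sequences.

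For $\varphi\in C_c^\infty(S)$, the eigenfunction expansion shows that $P^nE^n\varphi\to PE\varphi$ in $L^2$. By (A.12), $EP\varphi=PE\varphi$. Moreover $E\ne0$, since otherwise (A.12) would force $[e^n]\to0$.

Passing to the limit in (A.7) gives $Eu=\sum_ic_iPE\varphi_i$, where the $c_i$ are subsequential limits that satisfy the bounds in (A.4). Hence $E$ maps $\mathcal D$ continuously into $C^\infty(\overline\Omega)$. It maps the dense subspace $PC_c^\infty(S)$ into $\mathcal D$, so $E\mathcal D\subset\mathcal D$.

*Part (i): regularity of the limit.* Along a further subsequence, $\rho^n$ converges weakly in $L^2$ to some $\rho$. By (A.9), we may also assume that $\dot\gamma^n$ converges in distributions to a symmetric $g$. The identity $\langle E1,v\rangle=-\langle\rho,Gv\rangle$ and $E1\in\mathcal D$ imply $\rho\in\mathcal D$. In $\Omega$,

$$Eu=-G(\rho u)+\mu^{-1}\operatorname{div}(g\nabla u).$$

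The last term is therefore smooth on $\overline\Omega$ for every $u\in\mathcal D$. The identity $2\xi^\top g\xi=\operatorname{div}(g\nabla\ell^2)-2\ell\operatorname{div}(g\nabla\ell)$, used with cutoffs, shows that $g$ is smooth in the interior.

In boundary coordinates, write $\mu^{-1}\operatorname{div}(g\nabla\,\cdot)=\sum_{|\beta|\le2}g_\beta\partial^\beta$. Applying this operator to $U_{\alpha,y}$ shows that $\sum_\beta t^{4-|\beta|}g_\beta M_{\beta\alpha}$ is smooth for each $\alpha\in\mathcal J$. Since (A.5) is invertible, $t^2g$ is smooth up to the boundary.

Suppose $t^rg$ is smooth, with $r\in\{1,2\}$. Let $B$ be the coordinate matrix of $t^rg/\mu$ at a boundary point, taken as the origin. Choose $u\in\mathcal D$ whose leading term is a monomial $w$ of degree $k$, even in $t$. For $t>0$, as $h\to0$,

$$h^{2+r-k}(Eu)(h\eta,ht)\longrightarrow\operatorname{div}(t^{-r}B\nabla w).$$

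For $k\le2$, the left side tends to zero. The choices $w=\eta_i$, $\eta_i\eta_j$ and $t^2$ give successively $B^{ti}=0$, $B^{ij}=0$ and $(1-r)B^{tt}=0$. If $r=1$, take $w=t^4$. The limit is then $8B^{tt}t$, so $8B^{tt}=\partial_tEu(0)$. This is zero because $Eu\in\mathcal D$.

Thus $B=0$ at every boundary point, and $t^{r-1}g$ is smooth. Applying this argument twice shows that $g$ is smooth on $\overline\Omega$.

*Part (i): contradiction.* Lemma A.5 now shows that $E$ preserves every eigenspace of $G$. By (A.8) and (A.3), $\dot P^n\phi_k^n$ converges weakly to

$$\sum_j\omega_{jk}\langle E\phi_j,\phi_k\rangle\phi_j=e^{-\lambda_k}\sum_{j:\lambda_j=\lambda_k}\langle E\phi_j,\phi_k\rangle\phi_j.$$

This function vanishes on $S$, so it is zero by (A.1). All entries of $E$ vanish, contradicting $E\ne0$. This proves (A.11). Together with (A.8) and a finite cover of $\mathcal Z$, it proves part (i).

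*Parts (ii) and (iii).* Suppose first that $p_{\tilde\zeta}=p_\zeta$ on $S\times\Omega$. Put $w=\tilde\mu/\mu$, $P'=w\tilde Pw^{-1}$ and $D=w\tilde Gw^{-1}$. Reversibility gives $P'\varphi=P\varphi$ for $\varphi\in C_c^\infty(S)$. Hence $DP\varphi=PD\varphi$, and $\mathcal D=w\tilde{\mathcal D}$ by Lemma A.2.

By Lemma A.5, $D$ preserves the eigenspaces of $G$. So does $P'=e^D$, which therefore commutes with $P$. It follows that $P'P\varphi=PP'\varphi=P^2\varphi$, and density gives $P'=P$. Thus $p_{\tilde\zeta}=p_\zeta$ everywhere. Uniqueness of the invariant density and the spectral theorem give $\tilde\zeta=\zeta$.

In general, let $e=\tilde\zeta-\zeta$ and $\delta=\|p_{\tilde\zeta}-p_\zeta\|_S$. By compactness, $\|e\|_\infty\to0$ uniformly as $\delta\to0$, and every $\|e\|_{C^s}$ is uniformly bounded. Fix $\kappa\in(1/2,1)$. Choose $s$ large, optimize (A.10) over $h$, and use (A.11) and (A.2). This gives

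$$\|e\|_\infty\le C_\kappa(\delta+\|e\|_\infty^2)^\kappa.$$

For small $\delta$, the quadratic term can be absorbed, which proves (iii). Part (i) and (A.2) then give $\|p_{\tilde\zeta}-p_\zeta\|\le C(\delta+\delta^{2\kappa})\le C\delta$. Both assertions are immediate when $\delta$ is bounded away from zero, and smaller exponents $\kappa$ follow. ∎

### A.2 Proof of Corollary 3.1

The $\psi_k$ are martingale differences, and $\{T>k\}$ is determined by $L_1,\ldots,L_k$. Hence $\psi^{\rm obs}=\mathbb E[\psi\mid Z]$ and

$$\mathbb E(\psi^{\rm obs})^2=\mathbb E\psi_0^2+\sum_k\mathbb E[\mathbf 1(T>k)\psi_k^2].$$

All densities are uniformly bounded above and below. By Assumption 2.2 and Theorem 3.1(i),

$$\mathbb E[\mathbf 1(T>k)\psi_k^2]\ge c\|\dot p_{\zeta_k}(e_k)\|_{S_k}^2\ge c'\,\mathbb E\psi_k^2.$$

This proves (3.1).

Let $q_k$ be the density of $(L_1,\ldots,L_{k+1})$. Put $\Xi_0=\Omega_1$ and $\Xi_k=S_1\times\cdots\times S_k\times\Omega$. Since $p_{\zeta_k}=q_k/q_{k-1}$,

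$$\|\tilde\nu-\nu\|_{L^2}+\sum_{k=1}^K\|p_{\tilde\zeta_k}-p_{\zeta_k}\|_{S_k}\le C\sum_{k=0}^K\|\tilde q_k-q_k\|_{L^2(\Xi_k)}. \tag{A.13}$$

The record $Z$ reveals whether $(L_1,\ldots,L_{k+1})$ belongs to $\Xi_k$, and reveals its value when it does. By data processing, the right side of (A.13) is at most $Cd_{\rm Hel}(\mathbb P_\vartheta,\mathbb P_{\tilde\vartheta})$. By Theorem 3.1(ii), the left side controls $d_{\rm Hel}(\mathbb Q_\vartheta,\mathbb Q_{\tilde\vartheta})$. The remaining inequality in (3.2) is data processing. ∎

### A.3 Proof of Proposition 3.1

*Part (i).* Let $J$ be averaging over $\Omega$. Choose $u\in C_c^\infty(\Omega\setminus\overline S)$ with $\int u=0$ and $\int u^2=1$, and put $Uv=u\int uv$. For small $\tau$, the generator $J-I+\tau U$ has the positive symmetric jump density $|\Omega|^{-1}+\tau u(x)u(y)$. Its exponential differs from $e^{J-I}$ by $e^{-1}(e^\tau-1)U$. This kernel vanishes for starting states in $S$, but is nonzero for $\tau\ne0$.

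*Part (ii).* Let $X_t$ have the Neumann Laplacian as generator. Let $F_t$ be the flow of a smooth vector field compactly supported in $\Omega\setminus\overline S$, with $F_1$ different from the identity. The diffusion $F_{t-1}(X_t)$ has time-one density $p(F_1x,y)$. This equals $p(x,y)$ for $x\in S$. The kernels differ because the eigenfunctions separate points.

*Part (iii).* Choose a nonzero $\chi\in C_c^\infty(\Omega\setminus\overline S)$ and put $w_N=N^{-1}\chi\sin(Nx_1)$. Define $b^{12}=b^{21}=\partial_1w_N$ and $b^{11}=-2\partial_2w_N$, with all other entries zero. With summation over repeated indices, $\partial_{ij}b^{ij}=0$. Therefore

$$B_Nu=\partial_{ij}(b^{ij}u)=b^{ij}\partial_{ij}u+2(\partial_ib^{ij})\partial_ju,$$

and $\Delta+\tau B_N$ generates a reflected diffusion for small $\tau$. As in Lemma A.1, its density has an $L^2$ derivative $\dot p$ at $\tau=0$.

Let $p_s$ be the Neumann heat kernel. For $x\in S$, Duhamel's formula gives

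$$\dot p(x,\cdot)=\int_0^1P_{1-s}R_s\,ds,\qquad R_s=b^{ij}\partial_{ij}p_s(x,\cdot).$$

On the support of $\chi$, the heat kernel is smooth up to $s=0$, uniformly for $x\in S$. Two spatial integrations by parts give $\|R_s\|_{-2}+\|\partial_sR_s\|_{-2}=O(N^{-2})$. The operators $\int_0^tP_s\,ds$, $t\le1$, are uniformly bounded from $\mathcal N'$ to $L^2$. Integration by parts in time therefore gives $\|\dot p\|_S=O(N^{-2})$.

Fix $k$ with $\chi\partial_2\phi_k\ne0$. Since $\omega_{jk}\ge c_k/(1+\lambda_j)$, we have $\|\dot p\|\ge c\|B_N\phi_k\|_{-2}$. Test against $\chi\,\partial_2\phi_k\sin(Nx_1)$. The pairing has magnitude of order $N$, and the test function has $H^2$ norm $O(N^2)$. Hence $\|\dot p\|\ge c/N$ for large $N$. Choosing $\tau=\tau_N\ne0$ sufficiently small completes the proof. ∎

### A.4 Proof of Theorem 4.1

We use the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen's coupling theorem. Let $X$ be a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $b$. For each $x>0$, it can be coupled with a centered Gaussian vector $U$ of the same covariance so that

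$$\Pr(|X-U|>x)\le CN^{5/2}\exp\{-x/(CN^{5/2}b)\}, \tag{A.14}$$

where $C$ is absolute.

It suffices to treat $\varepsilon<1/2$ and large $n$. Fix a small $\eta>0$. Constants implicit in exponents $O(\eta)$ depend only on $d$ and $K$, and all bounds are uniform over $\Theta$. Reserve $n_2=\lceil cn/c_0\rceil$ records for simulation. The remaining records, whose number is of order $n$, give the pilot.

*Step 1: localization.* Choose an integer $s>(K+1)d/2$. For each $k$, form the empirical measure of $(L_1,\ldots,L_{k+1})$ restricted to $\Xi_k$. It is observable and is an average of bounded independent elements of the Hilbert space $H^s(\Xi_k)'$, with mean $q_k$. By the bounded-differences inequality, all these averages have error at most $n^{-1/2+\eta/4}$, except with probability $O(1/n)$.

Let $\hat\vartheta$ be a minimum-distance estimate over a finite $1/n$-net of $\Theta$ for these norms. The differences $g=\hat q_k-q_k$ are bounded in every Sobolev norm. For each $\kappa<1$, interpolation gives

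$$\|g\|_{L^2}^2\le\|g\|_{(H^s)'}\|g\|_{H^s}\le C_\kappa\|g\|_{(H^s)'}\|g\|_{L^2}^\kappa.$$

Take $\kappa$ close to one. Then (A.13), Theorem 3.1(iii) and interpolation for $\nu$ give

$$\|\hat\vartheta-\vartheta\|_\infty\le Cn^{-1/2+\eta} \tag{A.15}$$

outside the same exceptional event. The pilot is independent of the reserved records. It therefore suffices to construct, for each fixed $\vartheta_0\in\Theta$, one randomization that works for all $\vartheta\in\Theta$ within the distance in (A.15).

*Step 2: finite-dimensional approximation.* Consider parameter directions whose components are polynomials of degree at most $\lceil n^\eta\rceil$. They form a space of dimension $N\le Cn^{O(\eta)}$. Choose an Auerbach basis $b_1,\ldots,b_N$ for the supremum norm, so that the basis vectors and coordinate functionals all have norm one.

By Jackson's theorem and the uniform smoothness of $\Theta$, there is $h\in\mathbb R^N$ with

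$$\Bigl\|\vartheta-\vartheta_0-\sum_jh_jb_j\Bigr\|_\infty\le C/n,\qquad\max_j|h_j|\le Cn^{-1/2+\eta}.$$

The zero-integral constraints are restored by subtracting constants. Let $\Psi$ be the vector of no-rescue scores at $\vartheta_0$ in these directions, and let $\Psi^{\rm obs}$ be its stopped version. Markov's polynomial inequality and (A.2) bound both vectors by $Cn^{O(\eta)}$. Thus $\psi=h^\top\Psi$ and $\psi^{\rm obs}=h^\top\Psi^{\rm obs}$ are bounded by $Cn^{-1/2+O(\eta)}$.

By (A.2) and the product form of the density, the Hellinger distance between $\mathbb Q_\vartheta$ and $(1+\psi)\mathbb Q_{\vartheta_0}$ is at most $Cn^{-1+O(\eta)}$. By data processing, the same holds for $\mathbb P_\vartheta$ and $(1+\psi^{\rm obs})\mathbb P_{\vartheta_0}$. Replacing the two sample laws by products of these approximations costs at most $Cn^{-1/2+O(\eta)}$ in total variation.

*Step 3: coupling.* Under $\vartheta_0$, let $X$ be the sum of $\Psi^{\rm obs}$ over $n_2$ stopped records $Z_i$. Let $X'$ be the sum of $\Psi$ over $m$ complete trajectories $L^{(i)}$. Denote their covariance matrices by $\Sigma$ and $\Sigma'$. Since $m\le c_0n_2$, inequality (3.1) gives $\Sigma'\preceq\Sigma$.

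Draw independent centered Gaussian vectors $U$ and $V$ with covariances $\Sigma'$ and $\Sigma-\Sigma'$. Use the couplings (A.14) with $x=n^{\varepsilon/2}$. Generate the complete sample conditionally on $U$, coupling $X'$ with $U$. Generate the stopped sample conditionally on $U+V$, coupling $X$ with $U+V$. Both samples have their correct marginal laws, and the complete sample is independent of $V$.

Define the randomization as the conditional law of the complete sample given the stopped sample. It does not depend on $h$.

*Step 4: error.* On the coupling space, put

$$R=\prod_{i=1}^{n_2}\{1+\psi^{\rm obs}(Z_i)\},\qquad R'=e^{h^\top V-h^\top(\Sigma-\Sigma')h/2}\prod_{i=1}^m\{1+\psi(L^{(i)})\}.$$

Let $B$ be an event determined by the complete sample. Under the approximate laws of Step 2, its simulated probability is $\mathbb E[R\mathbf 1_B]$. Its target probability is $\mathbb E[R'\mathbf 1_B]$, by independence of $V$. The total variation error is therefore at most $\mathbb E|R-R'|$.

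Expand the logarithms to second order. The cubic remainders sum to at most $Cn^{-1/2+O(\eta)}$. Hoeffding's inequality controls the sums of squares, and (A.14) controls the linear terms. For sufficiently small $\eta$, outside an event of probability $C\exp(-n^{\varepsilon/4})$, both $\log R$ and $\log R'$ lie within $Cn^{-1/2+\varepsilon/2+O(\eta)}$ of

$$h^\top(U+V)-\tfrac12h^\top\Sigma h.$$

Since $\mathbb ER=1$, this part of the space contributes at most $Cn^{-1/2+\varepsilon}$.

Both $\mathbb ER^2$ and $\mathbb E(R')^2$ are at most $\exp(h^\top\Sigma h)\le\exp(Cn^{O(\eta)})$. By Cauchy–Schwarz, the exceptional event contributes at most $C\exp(Cn^{O(\eta)}-n^{\varepsilon/4}/2)$. This is $O(1/n)$ for sufficiently small $\eta$. Adding the errors from Steps 1 and 2 proves the theorem. ∎
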